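# Statistical and computational limits for detecting changes in the error distribution in functional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear model with a Hilbert space valued covariate, how small can a change in the error distribution be and still be detected? We determine the minimax boundary in Kolmogorov distance up to logarithmic factors. The result covers all polynomial eigenvalue decays, all Hölder orders $\gamma\in(0,2]$ of the error distribution function and all positions of the change point. We also determine the exponent of the boundary for polynomial-time tests, where the lower bound assumes the hardness of continuous learning with errors. The two boundaries agree for very rough and for smooth error distributions, and they can differ by a power of the sample size in between. Above either boundary the corresponding procedure locates the change point at the rate for observed errors, up to logarithms. No Donsker condition is needed.

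MSC 2020 Classification: Primary 62R10; Secondary 62G10, 62C20, 68Q17

Keywords and Phrases: change-points, computational lower bounds, functional data analysis, minimax testing, residual processes

## 1 Introduction

Let $n$ observations follow the functional linear model $Y=\alpha+\langle X,\beta\rangle+\varepsilon$. Suppose that the error distribution function switches from $F_1$ to $F_2$, with at least $m$ observations on each side. With observed errors, weighted comparisons of sequential empirical distribution functions find the change once $\|F_1-F_2\|_\infty$ exceeds $m^{-1/2}$, up to logarithms. Procedures of this type go back to Picard (1985) and Dümbgen (1991), among others.

Neumeyer and Selk (2024) applied the classical statistic to residuals. They observed that the drift caused by estimating $\beta$ cancels under the null hypothesis, however slowly the estimator converges. Under Hölder continuity of the error distribution function and a Donsker condition, they obtained the classical null limit, consistency against fixed alternatives and consistency of the change point estimator.

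Under the alternative the drift does not cancel, because the estimation error blurs $F_1-F_2$. We determine how much is lost for this reason. Take covariates with the eigenvalue decay of Brownian motion and a change in the middle of the sample, and ignore factors $n^{o(1)}$.

- For Lipschitz distribution functions, changes of size $n^{-1/2}$ are detectable. Under a standard hardness assumption, polynomial-time tests need size $n^{-1/3}$.
- The polynomial-time boundary stays at $n^{-1/3}$ when the Hölder order decreases from $1$ to $1/2$. Over the same range, the distortion that least squares residuals can cause grows to $n^{-1/6}$.
- For Hölder orders up to $1/2$, polynomial-time tests attain the minimax exponent.

Our tests extend the cancellation found by Neumeyer and Selk. Under the null hypothesis the residuals of *every* fixed candidate slope are identically distributed. One may therefore search among many slopes without deciding which is correct.

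To our knowledge neither boundary was known. Neumeyer and Selk (2025) treat goodness-of-fit for smooth error distributions under a Donsker condition, and Kumar et al. (2024) obtain optimal rates for changes in the slope. Mammen (1996) describes the bias of residual processes in growing dimension. Efromovich (2005) gives conditions under which an error density can be estimated as well as from observed errors.

The closest computational results concern the slope in finite-dimensional regression. Diakonikolas et al. (2025) prove statistical query lower bounds using lattice-valued errors, and our hard alternatives are smoothed versions of such errors. Compton and Schramm (2026) give algorithms and statistical query bounds for adaptive and heteroskedastic regression. Gupte et al. (2024) derive the hardness of sparse regression from lattice problems.

Section 2 states the two boundaries and Section 3 interprets them. Section 4 constructs the tests and the change point estimator. Section 5 lists open questions, and the appendix contains the proofs.

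## 2 Model and main results

Let $\mathcal H$ be an infinite-dimensional separable Hilbert space. With $\xi_i=(1,X_i)$ and $\theta=(\alpha,\beta)$ in $\mathbb R\times\mathcal H$, the model is
$$Y_i=\langle \xi_i,\theta\rangle+\varepsilon_i,\qquad i=1,\dots,n.$$
The covariates are iid, and the errors are independent of each other and of the covariates. Fix $s>1/2$, $\gamma\in(0,2]$ and $M\ge M_0$, where $M_0$ is a sufficiently large absolute constant. We impose three conditions.

**(c.1)** The eigenvalues of $\Gamma=E[\xi_1\otimes\xi_1]$ satisfy $\mu_j\le Mj^{-2s}$. For all $b$ we have $E\langle\xi_1,b\rangle^4\le M(E\langle\xi_1,b\rangle^2)^2$.

**(c.2)** $\|\theta\|\le M$.

**(c.3)** Each error has mean zero and variance at most $M$. If $\gamma\le1$, its cdf satisfies $|F(y)-F(z)|\le M|y-z|^\gamma$. If $\gamma>1$, it has a density $f\le M$ with $|f(y)-f(z)|\le M|y-z|^{\gamma-1}$.

The null hypothesis $H_0$ consists of all such models with identically distributed errors. Let $1\le m=m_n\le n/2$. The alternative $H_1(m,\rho)$ consists of all such models in which $\varepsilon_1,\dots,\varepsilon_{k^*}$ have cdf $F_1$ and the remaining errors have cdf $F_2$, where
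$$m\le k^*\le n-m,\qquad \|F_1-F_2\|_\infty\ge\rho .$$
The risk of a test $\psi$ is
$$R_n(\psi,\rho)=\sup_{H_0}\mathbb P(\psi=1)+\sup_{H_1(m,\rho)}\mathbb P(\psi=0).$$

Define $A_n$ and $B_n$ according to the range of $\gamma$.

| Range | $A_n$ | $B_n$ |
|---|---|---|
| I: $0<\gamma\le\frac1{s+1}$ | $n^{-s\gamma/(s\gamma+1)}$ | $A_n$ |
| II: $\frac1{s+1}<\gamma<1$ | $n^{-s/(2s+1)}$ | $\big(m^{-s\gamma}(m/n)^{1-\gamma}\big)^{1/(s\gamma+1)}$ |
| III: $1\le\gamma\le2$ | $n^{-s\gamma/(2s+1)}$ | $m^{-s\gamma/(s(2\gamma-1)+1)}$ |

The two boundaries are
$$\rho_n^{\rm stat}=\max\{m^{-1/2},\min(A_n,B_n)\},\qquad \rho_n^{\rm poly}=\max\{m^{-1/2},A_n\}.$$

**Theorem 2.1.**

*(a) There are a constant $C$ and tests $\psi_n$ with $R_n(\psi_n,\rho_n^{\rm stat}\log^Cn)\to0$.*

*(b) If $\rho_n=o(\rho_n^{\rm stat}/\log n)$, then $\inf_\psi R_n(\psi,\rho_n)\to1$.*

We call a test *polynomial* if a randomized algorithm computes it in time polynomial in $n$ from the responses and the inner products $\langle X_i,X_j\rangle$. As is customary, real numbers are handled to polynomially many bits, and we suppress rounding at that precision. The computational lower bound uses the following assumption, known as hardness of continuous learning with errors.

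**(H)** Consider polynomially many (in $d$) pairs $(x_i,u_i)\in\mathbb R^d\times\mathbb R/\mathbb Z$ with iid $x_i\sim N(0,I_d)$, generated in one of two ways.

- (U) The $u_i$ are iid uniform and independent of the $x_i$.
- (P) $u_i=\sqrt d\,x_i^\top v+e_i \bmod 1$, where $v$ is a single uniform unit vector, the $e_i$ are iid $N(0,1/16)$, and $v$, $(x_i)$, $(e_i)$ are independent.

No randomized polynomial-time algorithm has acceptance probabilities under (U) and (P) that differ by a positive constant for all large $d$.

Bruna et al. (2021) show that such an algorithm would yield polynomial-time quantum algorithms for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. In their normalization our parameters are $\sqrt{2\pi d}$ and $\sqrt{2\pi}/4$. Gupte et al. (2022) relate the problem to ordinary learning with errors.

**Theorem 2.2.** *Let $\delta>0$.*

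*(a) There is a polynomial test with $R_n(\psi_n,n^{\delta}\rho_n^{\rm poly})\to0$.*

*(b) Under (H), every polynomial test satisfies $\limsup_n R_n(\psi_n,n^{-\delta}\rho_n^{\rm poly})\ge1$.*

Theorem 2.2(b) is the only result that depends on (H).

## 3 Discussion of assumptions and examples

### 3.1 The assumptions

Conditions (c.1) and (c.2) are of the type used by Cai and Yuan (2012). Under such conditions the minimax root mean squared prediction error is of order
$$r_n=n^{-s/(2s+1)}.$$
Smooth slopes are covered as well. If $\beta=Tb$ for a known operator $T$ and bounded $\|b\|$, one applies the results to the covariate $T^*X$.

For $\gamma\le1$, (c.3) is the Hölder condition of Neumeyer and Selk (2024) together with a variance bound. Orders above $2$ cannot improve the rates, because $A_n\le n^{-1/2}$ already for $\gamma=2$.

The tests use neither $\Gamma$ nor $m$. The lower bounds use only Gaussian covariates with known covariance.

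### 3.2 The boundaries

Heuristically, a slope with prediction error $r$ blurs the error distribution at scale $r$. There are three ways to make $r$ small.

1. Least squares reaches $r_n$.
2. Exhaustive search reaches any $r$, at the price of about $\exp(r^{-1/s})$ comparisons.
3. A high peak of the error density carries additional information about the slope. This information can be extracted by iteration from a sufficiently good start.

The rate $A_n$ comes from starting the iteration at least squares. The rate $B_n$ comes from starting it at every point of the search.

For $m\asymp n$, the two boundaries have different exponents exactly when
$$\frac1{s+1}<\gamma<\min\Big\{\frac32,\,1+\frac1{2s}\Big\}.$$
For $m\asymp n$ and $\gamma\le1$, the statistical exponent is $1/2$ exactly when $s\gamma\ge1$. Neumeyer and Selk derive their Donsker property from $k\gamma>1$, where the slopes have bracketing entropy $u^{-1/k}$ at radius $u$. Our parameter set has entropy $O(u^{-1/s})$ in the prediction norm. So their condition, read in that norm, marks the range in which unobserved errors cost no power of $n$.

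**Example 3.1.** Let $s=1$, as for Brownian motion, and let $m\asymp n$. The table shows the exponent $a$ of each rate $n^{-a}$. The last row refers to $r_n^\gamma$, the distortion that a prediction error $r_n$ can cause.

| $\gamma$ | 1/4 | 1/2 | 3/4 | 1 | 3/2 |
|---|---|---|---|---|---|
| $\rho_n^{\rm stat}$ | 1/5 | 1/3 | 3/7 | 1/2 | 1/2 |
| $\rho_n^{\rm poly}$ | 1/5 | 1/3 | 1/3 | 1/3 | 1/2 |
| $r_n^\gamma$ | 1/12 | 1/6 | 1/4 | 1/3 | 1/2 |

**Remark 3.2.** For $\gamma<1$, detecting a change can be much easier than estimating the error distribution. Let $\beta=0$ and $\sigma=n^{-1/2}$, and consider
$$Y\sim(1-\sigma^\gamma)N(t,1)+\sigma^\gamma N(0,\sigma^2),\qquad t\in\{0,\sigma\}.$$
The two samples have Kullback–Leibler divergence at most $1/2$. The cdfs of $Y-EY$ differ at zero by an amount of order $\sigma^\gamma$. Hence no estimator of $F$ is uniformly more accurate than $n^{-\gamma/2}$. In Example 3.1 with $\gamma=1/2$ this is $n^{-1/4}$, whereas the polynomial-time detection boundary is $n^{-1/3}$.

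## 4 Test statistics and change point estimator

Fix an integer $L$ and a number $\ell$ with $\log^2n\le\ell\le n$, and put $J=\lceil L\log n/\log\ell\rceil$. Let $\mathcal G=n^{-L}\mathbb Z\cap[-n^L,n^L]$, and let $\mathcal D$ be the set of powers of two in $[n^{-L},n^L]$. We write $\phi$ for the standard normal density.

The indices divisible by four form the *test sample*. The other even indices form the *location sample*. In each of the halves $\{i\le n/2\}$ and $\{i>n/2\}$, the odd indices are cut into blocks $0,\dots,J$ of equal size $N\asymp n/J$. For responses $U_i$ on a block, the ridge fit with penalty $\lambda$ is
$$\arg\min_b\ \frac1N\sum_i(U_i-\langle\xi_i,b\rangle)^2+\lambda\|b\|^2 .$$

**Starting lists.** The list $\mathcal S_0$ contains the ridge fits to the $Y_i$ on block $0$ of either half, for all $\lambda\in\mathcal D$. For $h\in\mathcal D$, the list $\mathcal S_h$ is a smallest $2Mh$-net of the ball $\{\|b\|\le M\}$, with points in the ball. Here distance is measured by $(N^{-1}\sum_i\langle\xi_i,b\rangle^2)^{1/2}$ on block $0$ of the first half.

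**Sharpening.** Put
$$V_i(b,u,z)=\phi\Big(\frac{z-Y_i+\langle\xi_i,b\rangle}{u}\Big)\in[0,1].$$
Each list is enlarged in rounds $j=1,\dots,J$. For every current member $b$, round $j$ adds the ridge fits to the pseudo-responses
$$U_i=\langle\xi_i,b\rangle+a_0-a_1V_i(b,w,z)\tag{4.1}$$
on block $j$ of either half, for all $w,\lambda\in\mathcal D$ and $z,a_0,a_1\in\mathcal G$. Call the final lists $\mathcal L_0$ and $\mathcal L_h$. A round multiplies the size of a list by at most a fixed power of $n$. The update is a one-step correction in the spirit of adaptive estimation (Bickel, 1982) and of smoothed Fisher information (Gupta et al., 2022).

**Test statistics.** Let $\bar V_{\le k}$ and $\bar V_{>k}$ be the means of $V_i(b,u,z)$ over the test indices up to $k$ and after $k$. Let $n_k$ be the smaller of the two numbers of terms. Define
$$T(\mathcal L)=\max\left\{\Big|\bar V_{\le k}^{1/2}-\bar V_{>k}^{1/2}\Big|-2\Big(\frac{\log|\mathcal L|+5L\log n}{n_k}\Big)^{1/2}\right\},$$
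where the maximum is over $b\in\mathcal L$, $u\in\mathcal D$, $z\in\mathcal G$ and all $k$ with $n_k\ge1$. Set
$$T_n^{\rm poly}=T(\mathcal L_0),\qquad T_n^{\rm stat}=\max_{h\in\mathcal D\cup\{0\}}T(\mathcal L_h).$$
Each test rejects when its statistic is positive.

**Change point estimator.** Evaluate $V_i(b,u,z)$ on the location sample at the maximizing $(b,u,z)$. Consider pairs of adjacent windows of $j$ location indices each. Call a pair significant if the square roots of its two means differ by more than $4(\log n/j)^{1/2}$. Choose a significant pair with the smallest $j$, and let $\hat k$ be the last index of its left window. If there is no such pair, put $\hat k=1$. The use of the shortest significant window follows Baranowski et al. (2019).

**Theorem 4.1.** *There are constants $L$ and $C_0$, depending only on $s$ and $\gamma$, such that the following holds for $\bullet\in\{{\rm stat},{\rm poly}\}$.*

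*(a) $\mathbb P(T_n^\bullet>0)\to0$ uniformly over all iid samples.*

*(b) Uniformly over $H_1(m,\ell^{C_0}\rho_n^\bullet)$, with probability tending to one,*
$$T_n^\bullet>0\qquad\text{and}\qquad|\hat k-k^*|\le \frac{C\log^3n}{\|F_1-F_2\|_\infty^{2}},$$
*where $C$ depends only on $s,\gamma,M$.*

The choice $\ell=\log^2n$ gives Theorem 2.1(a). For $\ell=n^{\min(\delta/C_0,1)}$ the number of rounds is constant. Then $\mathcal L_0$ has polynomial size, and each member is obtained from linear systems in the Gram matrix. This gives Theorem 2.2(a).

The order $\|F_1-F_2\|_\infty^{-2}$ cannot be improved in general, even with observed errors. Indeed, $N(0,1)$ and $N(0,1+t)$ have Kolmogorov distance of order $t$ and Kullback–Leibler divergence of order $t^2$.

## 5 Concluding remarks

We have found the exponents of the smallest detectable change in the error distribution, with and without a restriction on computing time. The exact logarithmic factors remain open. Our polynomial test enumerates its tuning parameters and has a high degree, so a practical version would have to choose them from the data. Dependent observations and simultaneous changes of the slope are not covered.

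## A Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that depend only on $s,\gamma,M$. Put $p=1/s\in(0,2)$, $\gamma'=\max(\gamma,1)$ and $\|b\|_\Gamma^2=\langle b,\Gamma b\rangle$. Then $nr_n^{2+p}=1$. Comparison with an integral gives
$$\operatorname{tr}\Gamma(\Gamma+\lambda)^{-1}\le\sum_j\log(1+\mu_j/\lambda)\le C\lambda^{-p/2}.\tag{A.1}$$

For $\gamma<1$ put $q=(2-\gamma)/(1-\gamma)>2$ and $\kappa=q-2-p$. Since $(1-\gamma)\kappa=\gamma-p(1-\gamma)$, we have $\kappa\le0$ in range I and $\kappa>0$ in range II. Direct calculation shows
$$nA_n^{\,q-\kappa/\gamma}=1\ \text{ in range I},\qquad nm^{\kappa/p}B_n^{\,q+\kappa/p}=1\ \text{ in range II}.\tag{A.2}$$

Let $\phi_u=\phi(\cdot/u)/u$. For $\varepsilon\sim F$ define
$$f_u(z)=E\phi_u(z-\varepsilon),\qquad Q_F(u)=u\|f_u\|_\infty=\sup_zE\phi\big((z-\varepsilon)/u\big).$$
Then $Q_F\le1$ is nondecreasing and $Q_F(u)/u$ is nonincreasing. By (c.3), $Q_F(u)\le Cu^{\min(\gamma,1)}$. Because $\phi_{2u}=\phi_u*\phi_{\sqrt3u}$, the convolutions $D_u=D*\phi_u$ of a bounded function or finite measure $D$ satisfy
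$$\|D_u-D_{2u}\|_\infty\le2u\|D_u'\|_\infty.\tag{A.3}$$

### A.1 Three lemmas

**Lemma A.1.** *Let $\hat\Gamma=N^{-1}\sum_i\xi_i\otimes\xi_i$ on a block. The event $\mathcal E_\lambda=\{\hat\Gamma+\lambda\succeq(\Gamma+\lambda)/2\}$ has probability at least $1-C(\lambda^{-p/2}/N)^{1/2}$.*

*Suppose further that the pairs $(\xi_i,U_i)$ are iid with $U_i=\langle\xi_i,\theta\rangle+R(\xi_i)+\eta_i$, where $E[\eta_i\mid\xi_i]=0$ and $E[\eta_i^2\mid\xi_i]\le v$. Then the ridge fit $\hat b$ satisfies*
$$E\big[\|\hat b-\theta\|_\Gamma^2\,;\mathcal E_\lambda\big]\le C\big(\lambda+ER^2+v\lambda^{-p/2}/N\big).$$

*Proof.* For a unit vector $b$ let $Z_b=\langle(\Gamma+\lambda)^{-1/2}\xi,b\rangle$. Then $EZ_b^4\le M$, so $E\min(Z_b^2,4M)\ge EZ_b^2-1/4$.

The map $z\mapsto\min(z^2,4M)$ is Lipschitz and vanishes at zero. Symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) and (A.1) therefore give
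$$E\sup_b\Big|\frac1N\sum_i\min(Z_{b,i}^2,4M)-E\min(Z_b^2,4M)\Big|\le C(\lambda^{-p/2}/N)^{1/2}.$$
If the supremum is at most $1/4$, then $\hat\Gamma\succeq\Gamma-(\Gamma+\lambda)/2$. The first claim follows from Markov's inequality.

Next, $(\hat\Gamma+\lambda)(\hat b-\theta)=-\lambda\theta+N^{-1}\sum_i\xi_i(R(\xi_i)+\eta_i)$. On $\mathcal E_\lambda$ this yields
$$\frac{\|\hat b-\theta\|_\Gamma}{\sqrt2}\le\sqrt\lambda\|\theta\|+\Big(\frac1N\sum_iR(\xi_i)^2\Big)^{1/2}+\sqrt2\,\Big\|(\Gamma+\lambda)^{-1/2}\frac1N\sum_i\xi_i\eta_i\Big\|.$$
Square, take expectations and use (A.1). $\square$

The next lemma finds a scale at which the change is visible and at which a prescribed one of the two distributions has substantial mass.

**Lemma A.2.** *Let $F,G$ satisfy (c.3), with $\rho=\|F-G\|_\infty\ge n^{-1/2}$. For large $L$ there are $u\in\mathcal D$ and $z\in\mathcal G$ with*
$$u\ge c\rho^{1/\gamma},\qquad Q:=Q_F(u)\ge c\rho,$$
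*that have the following property. If $\|b-\theta\|_\Gamma\le u/\ell$, then the means $\pi_F,\pi_G$ of $V_i(b,u,z)$ under the error laws $F,G$ satisfy*
$$|\sqrt{\pi_F}-\sqrt{\pi_G}|\ge \frac{c\rho}{\sqrt Q\,\log n}.$$

*Proof.* Let $D=F-G$, and let $c_1$ be a small constant. Let $u_0$ be the largest power of two for which $Q_F(u_0)\le c_1\rho$ or $4Mu_0^\gamma\le\rho$. By Chebyshev's inequality it exists and is at most $C$. Both conditions fail at $2u_0$, so $u_0\ge c\rho^{1/\gamma}$ and $Q_F(u_0)\ge c_1\rho/2$.

We claim that $\|D_{u_0}\|_\infty\ge\rho/2$. Under the second condition this follows from $\|D-D_{u_0}\|_\infty\le2Mu_0^\gamma$.

Under the first condition, take $z_0$ with $|D(z_0)|=\rho$. If $D(z_0)=\rho$, monotonicity of $G$ gives
$$D(z)\ge F(z)-G(z_0)\ge\rho-CQ_F(u_0)\ge0.9\rho\qquad\text{on }[z_0-6u_0,z_0].$$
Since $D\ge-\rho$ everywhere, $D_{u_0}(z_0-3u_0)\ge\rho/2$. If $D(z_0)=-\rho$, use the interval to the right of $z_0$ in the same way. This proves the claim.

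On the other hand, $\|D_u\|_\infty\le\|D\|_1/u\le2\sqrt M/u$, which is at most $\rho/4$ for $u\ge8\sqrt M/\rho$. There are $O(\log n)$ powers of two in between. By (A.3), one of them, $u\ge u_0$, and some $z$ satisfy
$$u|D_u'(z)|\ge c\rho/\log n .$$
The function $uD_u'$ is Lipschitz with constant $C\rho/u$. Chebyshev's inequality bounds $|z|$ by a fixed power of $n$, so we may take $z\in\mathcal G$.

With $\Delta=\langle\xi,\theta-b\rangle$ we have $\pi_F-\pi_G=E[uD_u'(z-\Delta)]$. Hence
$$|\pi_F-\pi_G|\ge c\rho/\log n-C\rho/\ell\ge c\rho/(2\log n).$$
As $\pi_F\le Q$ and $\rho\le CQ$, the assertion follows. $\square$

**Lemma A.3.** *Let $\gamma<1$, let $L$ be large, and let the errors in block $j$ of one half have cdf $F$. Let $b$ be fixed with $\|b-\theta\|_\Gamma\le r$, where $n^{-2/\gamma}\le r\le n$ and*
$$nr^{-\kappa}Q_F(\ell^2r)^q\ge\ell^{9+2q}.$$
*Then, with probability at least $1-C/\log^2n$, one of the fits $\hat b$ to (4.1) on this block satisfies $\|\hat b-\theta\|_\Gamma\le r/\ell$.*

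*Proof.* Let $w_0$ be the power of two in $(\ell^2r/2,\ell^2r]$, and put $t=\|f_{w_0}\|_\infty$. Then $t\ge Q_F(\ell^2r)/(\ell^2r)$. Since $N\ge n/\ell$, the hypothesis gives
$$Nr^{2+p}t^q\ge\ell^8.\tag{A.4}$$
In particular $t\ge n^{-3}$. Also, $t\le\min(Cw_0^{\gamma-1},w_0^{-1})$ implies $t^q\le Cw_0^{-2}\le Cr^{-2}$. Thus $Nr^p\ge c\ell^8$.

We have $\|f_w\|_\infty\le t/2$ for $w\ge Ct^{-1/(1-\gamma)}$. By (A.3) there are a power of two $w\in[w_0,Ct^{-1/(1-\gamma)}]$ and a point $z$ such that $g=wf_w$ satisfies
$$|g'(z)|\ge ct/\log n .$$
Moreover $\|g\|_\infty\le tw$. From $f_w=f_{w/2}*\phi_{\sqrt3w/2}$ and $\|f_{w/2}\|_\infty\le2t$ we get $\|g''\|_\infty\le Ct/w$.

Take $a_1=1/g'(z)$ and $a_0=g(z)/g'(z)$ in (4.1). With $\Delta=\langle\xi,\theta-b\rangle$ we have $E[V(b,w,z)\mid\xi]=g(z-\Delta)$. Taylor's formula gives
$$E[U\mid\xi]=\langle\xi,\theta\rangle+R,\qquad|R|\le C\Delta^2\log n/w .$$
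By (c.1) and the bounds on $g$ and $w$,
$$ER^2\le Cr^2\ell^{-4}\log^2n,\qquad \operatorname{Var}(U\mid\xi)\le a_1^2tw\le Ct^{-q}\log^2n .$$

Choose a power of two $\lambda\asymp r^2\ell^{-4}$. Then $\lambda^{-p/2}\le Cr^{-p}\ell^4\le CN\ell^{-4}$. Lemma A.1 and (A.4) yield
$$\mathbb P(\mathcal E_\lambda^c)\le C\ell^{-2},\qquad E[\|\hat b-\theta\|_\Gamma^2;\mathcal E_\lambda]\le Cr^2\ell^{-4}\log^2n .$$
Markov's inequality gives the stated probability.

It remains to pass to the grids. The numbers $w^{\pm1},\lambda^{\pm1},|a_0|,|a_1|$ are bounded by a power of $n$ that depends only on $\gamma$. By Chebyshev's inequality the same holds for $|z|$. For large $L$ we thus have $w,\lambda\in\mathcal D$, and rounding $z,a_0,a_1$ to $\mathcal G$ changes each $U_i$ by at most $r\ell^{-2}$. This affects only the constants. $\square$

### A.2 Proof of Theorem 4.1

*Step 1: the level.* The mean $\bar V$ of $j$ independent $[0,1]$-valued variables satisfies
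$$\mathbb P\big(|\bar V^{1/2}-(E\bar V)^{1/2}|\ge x\big)\le2e^{-jx^2}.\tag{A.5}$$
This follows from the Kullback–Leibler tail bound of Hoeffding (1963, Theorem 1), because the divergence between Bernoulli laws with means $a$ and $a'$ is at least $(\sqrt a-\sqrt{a'})^2$.

Condition on the lists, which are independent of the test sample, and apply a union bound. With probability tending to one, every square root in every $T(\mathcal L)$ lies within $((\log|\mathcal L|+5L\log n)/n_k)^{1/2}$ of its population value. This proves (a). We work on this event below.

*Step 2: what the lists must achieve.* Consider an alternative, and put $\Lambda=\ell^{C_0}$. One half of the sample has a constant error cdf $F\in\{F_1,F_2\}$. Let $G$ be the other cdf and $\rho=\|F-G\|_\infty$. Take $u,z,Q$ from Lemma A.2, and note that $m\rho^2\ge\Lambda^2$.

We will show that, with probability tending to one, one of the lists $\mathcal L$ in use satisfies
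$$\min_{b\in\mathcal L}\|b-\theta\|_\Gamma\le\frac u\ell,\qquad \log|\mathcal L|+\log n=o\Big(\frac{m\rho^2}{Q\log^2n}\Big).\tag{A.6}$$
Since $n_{k^*}\ge m/5$, Lemma A.2 and Step 1 then give
$$T_n^\bullet\ge c\rho/\log n>0.\tag{A.7}$$

Suppose that a starting list contains a point within $\|\cdot\|_\Gamma$-distance $r_0\le n$ of $\theta$. The first part of (A.6) is immediate if $r_0\le u/\ell$. For $\gamma<1$ it also holds, with probability $1-O(1/\log n)$, provided that
$$nr^{-\kappa}Q^q\ge\ell^{9+2q}\qquad\text{for all }r\in(u/\ell,r_0].\tag{A.8}$$
Indeed, such $r$ satisfy $r\ge n^{-2/\gamma}$ and $Q_F(\ell^2r)\ge Q$. So Lemma A.3 applies in successive rounds, conditionally on the earlier blocks, with $r=r_0,r_0/\ell,\dots$. For large $L$, $J$ rounds suffice.

*Step 3: the case $\rho\ge\Lambda A_n$.* We use $\mathcal L_0$. Since $\log|\mathcal L_0|\le C\log^2n$, the second part of (A.6) holds. Lemma A.1 with $\lambda\asymp r_n^2$ shows that, with probability tending to one, we may take $r_0=\ell r_n$. For large $C_0$ we conclude as follows.

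- In range III, $u\ge c\rho^{1/\gamma}\ge c\Lambda^{1/2}r_n$, so $r_0\le u/\ell$.
- In range II, the left side of (A.8) is at least $cn(\ell r_n)^{-\kappa}(\Lambda r_n)^q=c\Lambda^q\ell^{-\kappa}$, so (A.8) holds.
- In range I, it is at least $cn\rho^{q-\kappa/\gamma}\ell^\kappa\ge c\Lambda^q\ell^{\kappa}$ by (A.2), so (A.8) holds.

This proves (A.6) for $T_n^{\rm poly}$, and for $T_n^{\rm stat}$ when $A_n\le B_n$.

*Step 4: the case $\rho\ge\Lambda B_n$ in ranges II and III.* We use $\mathcal L_h$, where $h\in\mathcal D$ is chosen with
$$h^{-p}\asymp\frac{m\rho^2}{Q\ell^3}.$$
Then $h\le1$. Since $Q\ge c\rho$, we also have $h^{-p}\le CN\ell^{-2}$. Thus $\mathcal E_{h^2}$ has probability tending to one, and on this event we may take $r_0=4Mh$.

To bound $|\mathcal S_h|$, project the ball onto the eigenvectors of $\hat\Gamma$ with eigenvalues $\hat\mu_j>h^2$. This moves each point by at most $Mh$ in the empirical seminorm. The image is an ellipsoid with semi-axes $M\hat\mu_j^{1/2}\ge Mh$. By comparison of volumes, it has an $Mh$-net of size at most $\prod_{\hat\mu_j>h^2}(3\hat\mu_j^{1/2}/h)$. Hence
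$$\log|\mathcal S_h|\le2\log\det(I+\hat\Gamma/h^2).$$
By concavity of $\log\det$ and (A.1), the expectation is at most $Ch^{-p}$. So $\log|\mathcal L_h|\le\ell h^{-p}+C\log^2n$ with probability tending to one, which gives the second part of (A.6).

For the first part, note that $(h/u)^p\le C\ell^3Qu^{-p}/(m\rho^2)$, and let $C_0$ be large.

- In range III, $Qu^{-p}\le C\min(u,1)u^{-p}\le C\max(1,\rho^{(1-p)/\gamma})$. Both $m\rho^2$ and $m\rho^{(2\gamma-1+p)/\gamma}$ are at least $\Lambda$. Hence $(h/u)^p\le C\ell^3/\Lambda$, and $r_0\le u/\ell$.
- In range II with $\gamma\ge p$, we have $Qu^{-p}\le C$, and again $r_0\le u/\ell$.
- In range II with $\gamma<p$, we have $0<\kappa<pq$. Using $Q\ge c\rho$ and (A.2),
$$nr_0^{-\kappa}Q^q\ge cnQ^{q-\kappa/p}(m\rho^2\ell^{-3})^{\kappa/p}\ge cnm^{\kappa/p}\rho^{q+\kappa/p}\ell^{-3\kappa/p}\ge c\Lambda^q\ell^{-3\kappa/p}.$$
So (A.8) holds.

*Step 5: the estimator.* For any $(b,u,z)$ and $k$, the population values of $\bar V_{\le k}$ and $\bar V_{>k}$ lie between $\pi_F$ and $\pi_G$. By Step 1 and (A.7), the maximizing triple therefore satisfies
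$$|\sqrt{\pi_F}-\sqrt{\pi_G}|\ge T_n^\bullet\ge c\rho/\log n .$$
This triple is independent of the location sample. By (A.5), with probability at least $1-2n^{-2}$, the square root of the mean of every window is within $2(\log n/j)^{1/2}$ of its population value, where $j$ is the window length.

On that event every significant pair contains the change. The pair that meets at $k^*$ is significant for $j=\lceil C\rho^{-2}\log^3n\rceil$, and it fits into the sample because $j=o(m)$. Hence $|\hat k-k^*|\le C\rho^{-2}\log^3n$. $\square$

### A.3 Proof of Theorem 2.1(b)

We construct mixtures over $H_0$ and $H_1$ whose total variation distance tends to zero. Put $\rho=\min(A_n,B_n)$. By passing to subsequences we may treat the cases $\rho\le m^{-1/2}$ and $\rho>m^{-1/2}$ separately.

If $\rho\le m^{-1/2}$, take $\theta=0$ and standard normal errors, and under the alternative give the first $m$ errors variance $1+C\rho_n$. The Kullback–Leibler divergence is $O(m\rho_n^2)\to0$. From now on let $\rho>m^{-1/2}$.

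*Step 1: scales.* We choose $0<h\le\sigma\le1$ such that
$$\sigma^{\gamma-1}h^{\gamma'}=\rho,\qquad n\sigma^{\gamma-2}h^{2+p}\le1,\qquad m\sigma^{\gamma-1}h^{2\gamma'-1+p}\le1.\tag{A.9}$$
In range I take $\sigma=h=\rho^{1/\gamma}$. In range III take $\sigma=1$ and $h=\rho^{1/\gamma}$. In both cases (A.9) follows from the definitions of $A_n$ and $B_n$.

In range II take $h=\min\{\rho,(m\rho)^{-1/p}\}$ and $\sigma=(h/\rho)^{1/(1-\gamma)}$. Since $\rho\le B_n\le m^{-\gamma/(\gamma+p)}$, we have $\rho\le h^\gamma$, that is, $h\le\sigma$. The first and third conditions in (A.9) are immediate. The second reads $n\rho^qh^{-\kappa}\le1$. It follows from $\rho\le r_n$ if $h=\rho$, and from $\rho\le B_n$ and (A.2) otherwise.

In all ranges, $K=\lceil h^{-p}\rceil$ satisfies $K\to\infty$ and $K\le n$.

*Step 2: covariates and prior.* Let $(\varphi_j)$ be orthonormal in $\mathcal H$, and put $r=(2K)^{-s}/6$. Then $r\asymp h$ and $r\le h/6$. With independent $x_i\sim N(0,I_K)$ and $\vartheta\sim N(0,r^2I_K/K)$, set
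$$X_i=\sum_{j\le K}(j+1)^{-s}x_{ij}\varphi_j,\qquad\beta=\sum_{j\le K}(j+1)^s\vartheta_j\varphi_j,\qquad\alpha=0 .\tag{A.10}$$
Then (c.1) holds and $\langle X_i,\beta\rangle=x_i^\top\vartheta$. Also $\|\beta\|\le(2K)^s|\vartheta|\le1$ with probability tending to one. Restricting the prior to (c.2) therefore changes the mixtures by $o(1)$.

*Step 3: error laws.* Let $\Omega=4\sigma\sqrt{\log n}/r$ and $a=\Omega^{1-\gamma'}$. Define
$$g(y)=\frac a2\Big(\int_2^3\cos(\Omega ty)\,dt-c_\Omega\cos(\Omega y)\Big),\qquad c_\Omega=\int_2^3e^{-\Omega^2(t^2-1)/2}\,dt .$$
This function is even, with $\int g\phi=0$, $|g|\le a\le1$ and $|g'|\le2a\Omega$.

Mark each index independently with probability $\sigma^\gamma$. Let $\sigma_i=\sigma$ for marked indices and $\sigma_i=1$ otherwise, and put $\varepsilon_i=\sigma_i\eta_i$. Let $\mathcal I$ be the set of marked indices among $1,\dots,m$. Under the null hypothesis all $\eta_i$ are standard normal. Under the alternative, $\eta_i$ has density $\phi(1+g)$ for $i\in\mathcal I$.

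Both error laws are symmetric with variance at most $2$. For $\gamma\le1$, the marked component gives mass at most $\sigma^\gamma\min(1,t/\sigma)\le t^\gamma$ to an interval of length $t$. For $\gamma>1$ we have $\sigma=1$, and the bounds on $g$ and $g'$ give an absolute Hölder constant of order $\gamma-1$ for the density. So (c.3) holds.

At the point $\sigma/(4\Omega)$ the two cdfs differ by
$$\sigma^\gamma\int_0^{1/(4\Omega)}g\phi\ \ge\ c\sigma^\gamma\Omega^{-\gamma'}\ \ge\ c\rho/\log n\ \ge\ \rho_n .$$

Write $g(y)=\int e^{\mathrm i\omega y}\nu(d\omega)$. The signed measure $\nu$ is supported in $\{|\omega|\ge\Omega\}$. It consists of the density $a/(4\Omega)$ on $\{2\Omega\le|\omega|\le3\Omega\}$ and two atoms of total variation $ac_\Omega/2$. Consequently
$$\nu_1:=\int e^{-\omega^2/4}|\nu|(d\omega)\le n^{-4},\qquad \nu_2:=\iint e^{-(\omega+\omega')^2/4}|\nu|(d\omega)|\nu|(d\omega')\le C\Omega^{1-2\gamma'}.$$
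By (A.9), $\nu_2E|\mathcal I|\le CK/\sqrt{\log n}$. Hence, with probability tending to one,
$$|\mathcal I|(\nu_1+\nu_2)\le K/4,\qquad \#\{\text{marked indices}\}\le\max(2n\sigma^\gamma,K).\tag{A.11}$$
The marks have the same law under both hypotheses. We reveal them and condition on a configuration that satisfies (A.11).

*Step 4: second moment.* Let $Z$ be the matrix with rows $rx_i^\top/(\sigma_i\sqrt K)$. Then $(Y_i/\sigma_i)_i=Z\zeta+\eta$ with $\zeta\sim N(0,I_K)$.

A standard Gaussian $j\times K$ matrix has norm at most $3\sqrt{\max(j,K)}$ with probability at least $1-e^{-K/2}$. Apply this to the marked and to the unmarked rows, and use (A.9) and (A.11). With probability tending to one,
$$\|Z\|^2\le\frac{9r^2}{K}\big(n+\sigma^{-2}\max(2n\sigma^\gamma,K)\big)\le\frac{27}{36}.$$
So $\mathcal E=\{\|Z\|\le1\}$ has probability tending to one.

The likelihood ratio of the two mixtures is
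$$\mathsf L=E_0\Big[\prod_{i\in\mathcal I}(1+g(\eta_i))\,\Big|\,Z,Y\Big].$$
Under the null hypothesis, let $\eta'$ be a conditionally independent copy of $\eta$ given $(Z,Y)$. Then
$$E_0[\mathsf L^2\mid Z]=E_0\Big[\prod_{i\in\mathcal I}(1+g(\eta_i))(1+g(\eta_i'))\,\Big|\,Z\Big].$$
Given $Z$, the pair $(\eta,\eta')$ is centered Gaussian, with identity marginal covariances and cross-covariance $H=(I+ZZ^\top)^{-1}$. Its characteristic function at $(\omega,\omega')$ is
$$\exp\Big(-\tfrac12\big[(\omega+\omega')^\top H(\omega+\omega')+\omega^\top(I-H)\omega+\omega'^\top(I-H)\omega'\big]\Big).$$
On $\mathcal E$ we have $H\succeq I/2$ and $I-H\succeq ZZ^\top/2$. The characteristic function is then at most
$$\exp\big(-|\omega+\omega'|^2/4-|Z^\top\omega|^2/4\big).$$

Expand the two products over subsets $S,S'\subset\mathcal I$, and insert the Fourier representation of $g$. The frequency vector $\omega$ belonging to $S$ is supported on $S$ and has $|\omega|^2\ge|S|\Omega^2$. Averaging over $Z$ gives
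$$Ee^{-|Z^\top\omega|^2/4}=\Big(1+\frac{r^2|\omega|^2}{2\sigma^2K}\Big)^{-K/2}\le\Big(1+\frac{8|S|\log n}{K}\Big)^{-K/2}.$$
The remaining factor integrates to $\nu_2^{|S\cap S'|}\nu_1^{|S\triangle S'|}$. Its sum over $S'$ is at most $(\nu_1+\nu_2)^{|S|}(1+\nu_1)^n$. By (A.11),
$$E_0[\mathsf L^2;\mathcal E]\le(1+n^{-4})^n\sum_{j\ge0}\frac{(K/4)^j}{j!}\Big(1+\frac{8j\log n}K\Big)^{-K/2}.$$

For $1\le j\le K/(8\log n)$ the last factor is at most $n^{-2j}$, so these terms sum to at most $e^{K/(4n^2)}-1\to0$. The terms with larger $j$ sum to at most $2^{-K/2}e^{K/4}\to0$. Thus $E_0[\mathsf L^2;\mathcal E]\le1+o(1)$.

Since $E_0[\mathsf L\mid Z]=1$, we conclude that
$$E_0|\mathsf L-1|\le\big(E_0[\mathsf L^2;\mathcal E]-\mathbb P(\mathcal E)\big)^{1/2}+2\mathbb P(\mathcal E^c)\to0.\qquad\square$$

### A.4 Proof of Theorem 2.2(b)

Suppose that a polynomial test has limiting upper risk below one. By Theorem 2.1(b), applied along subsequences, we must be in range II or III, with $\rho_n^{\rm poly}=A_n=r_n^{\gamma'}$ for all large $n$. We transform samples from (U) and (P) into regression data. The Gaussian decompositions below are related to devices of Peikert (2010) and Brakerski and Döttling (2020).

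Given $d$, let $n=d^{L'}$ for a fixed integer $L'>\max(1/\delta,2s+1)$. Put
$$K=\lceil r_n^{-p}\rceil>d,\qquad r=\frac{(2K)^{-s}}6,\qquad\tau^2=\frac{r^2}K,\qquad h=\frac r{2\sqrt d}.$$
We use the covariates and the prior (A.10).

*Step 1: the target error laws.* Let $w$ be the $1$-periodic density of $N(0,1/16)$ modulo one, and let $a=h^{\gamma'-1}$. Put $w_i=1+a(w-1)$ for $i\le n/2$, and $w_i=1$ otherwise. Under the target alternative, $\varepsilon_i$ has density proportional to $\phi(y)w_i(y/h)$. Under the target null hypothesis, all $w_i$ are replaced by $1$.

By Fourier expansion of $w$, the normalizing constants are $1+O(e^{-1/h^2})$. The densities are even, and $|w_i-1|+|w_i'|\le Ca$ with an absolute constant. Hence (c.3) holds with order $\gamma'$, and therefore with order $\gamma$.

On $[0,1/8]$ we have $w\ge4\phi(1/2)>1.4$. So the two cdfs differ at $h/8$ by at least
$$ch^{\gamma'}\ge cA_n/d\ge n^{-\delta}A_n .$$

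*Step 2: a Gaussian secret.* Take $n$ input pairs $(x_i,u_i)$. Draw $S^0\sim N(0,\tau^2I_K/2)$, and abort if $|S^0|<h\sqrt d=r/2$. This event has probability $o(1)$. Then perform three operations.

1. Append $K-d$ independent standard normal coordinates to each $x_i$, and add $(|S^0|^2/h^2-d)^{1/2}x_{iK}$ to $u_i$.
2. Apply one common uniformly random rotation to all $x_i$.
3. Replace $u_i$ by a fresh uniform variable, always for $i>n/2$ and independently with probability $1-a$ for $i\le n/2$.

Under (P), up to $o(1)$ in total variation, we now have
$$u_i=x_i^\top S/h+e_i\bmod1,\tag{A.12}$$
where $x_i\sim N(0,I_K)$, $S\sim N(0,\tau^2I_K/2)$ and $e_i\sim w_i$ are all independent. Under (U), the same representation holds with all $w_i=1$.

*Step 3: the responses.* Let $\mathbf x$ be the matrix with rows $x_i^\top$. Abort if $\tau\|\mathbf x\|>1$. This event has probability $o(1)$, because $9n\tau^2\le1/4$. Otherwise
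$$H=(I_n+\tau^2\mathbf x\mathbf x^\top)^{-1}\succeq I_n/2,\qquad\Sigma=\tau^2(I_K+\tau^2\mathbf x^\top\mathbf x)^{-1}\succeq\tau^2I_K/2 .$$
Draw independent vectors $V\sim N(0,H-I_n/2)$ and $\zeta\sim N(0,\Sigma-\tau^2I_K/2)$. Let $\phi_*$ be the density of $N(0,1/2)$. Independently for each $i$, draw $W_i$ from the set
$$hu_i+x_i^\top\zeta-V_i+h\mathbb Z$$
with probabilities proportional to $\phi_*$. Output $\mathbf x$ and
$$Y=H^{-1}(V+W).$$
All steps take polynomial time, and none of them uses $S$.

*Step 4: the law of the output.* Define
$$\vartheta=S+\zeta+\tau^2\mathbf x^\top(V+W),\qquad\varepsilon=V+W-\mathbf x(S+\zeta).$$
Then $Y=\mathbf x\vartheta+\varepsilon$. By (A.12), $\varepsilon_i/h=e_i\bmod1$.

Consider first a reference experiment in which $W\sim N(0,I_n/2)$ is independent of everything else. Given $\mathbf x$, the vectors $V+W\sim N(0,H)$ and $S+\zeta\sim N(0,\Sigma)$ are then independent. So $(\vartheta,\varepsilon)$ is centered Gaussian, with
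$$\operatorname{Cov}\vartheta=\Sigma+\tau^4\mathbf x^\top H\mathbf x=\tau^2I_K,\qquad\operatorname{Cov}\varepsilon=H+\mathbf x\Sigma\mathbf x^\top=I_n,$$
$$\operatorname{Cov}(\varepsilon,\vartheta)=\tau^2H\mathbf x-\mathbf x\Sigma=0 .$$
Thus the reference experiment is model (A.10) with standard normal errors.

In the actual experiment, the $W_i$ are independent given $(\mathbf x,S,\zeta,V)$. The density of $W_i$ at $y$ is
$$\phi_*(y)\,\frac{w_i(\varepsilon_i/h)}{h\sum_{k\in\mathbb Z}\phi_*(y+kh)},\qquad\text{where }\varepsilon_i=V_i+y-x_i^\top(S+\zeta).$$
By Poisson summation, the denominator is $1+O(e^{-1/h^2})$ uniformly in $y$. Since $ne^{-1/h^2}\to0$, the density of the actual experiment with respect to the reference experiment is
$$(1+o(1))\prod_iw_i(\varepsilon_i/h),$$
with a uniform $o(1)$ term. The product only reweights the errors, coordinate by coordinate.

The output is therefore within $o(1)$ in total variation of the target alternative under (P), and of the target null hypothesis under (U). After restricting the prior to (c.2), these are mixtures over $H_1(m,n^{-\delta}A_n)$ and $H_0$. Applying the test to the output separates (P) from (U) by a positive constant for all large $d$, which contradicts (H). $\square$

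## References

Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. *J. R. Stat. Soc. B* 81.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10.

Brakerski, Z. and Döttling, N. (2020). Hardness of LWE on general entropic distributions. *EUROCRYPT 2020*.

Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. *STOC 2021*; arXiv:2005.09595.

Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.* 107.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Diakonikolas, I., Gao, C., Kane, D. M., Lafferty, J. and Pensia, A. (2025). Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665.

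Dümbgen, L. (1991). The asymptotic behavior of some nonparametric change-point estimators. *Ann. Statist.* 19.

Efromovich, S. (2005). Estimation of the density of regression errors. *Ann. Statist.* 33.

Gupta, S., Lee, J. C. H., Price, E. and Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. *NeurIPS 2022*.

Gupte, A., Vafa, N. and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS 2022*; arXiv:2204.02550.

Gupte, A., Vafa, N. and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. arXiv:2402.14645.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Kumar, S., Xu, H., Cho, H. and Wang, D. (2024). Estimation and inference for change points in functional regression time series. arXiv:2405.05459.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

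Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. *Ann. Statist.* 24.

Neumeyer, N. and Selk, L. (2024). Testing for changes in the error distribution in functional linear models. arXiv:2411.04522.

Neumeyer, N. and Selk, L. (2025). Goodness-of-fit testing for the error distribution in functional linear models. arXiv:2511.23137.

Peikert, C. (2010). An efficient and parallel Gaussian sampler for lattices. *CRYPTO 2010*.

Picard, D. (1985). Testing and estimating change-points in time series. *Adv. Appl. Probab.* 17.
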